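# Optimal Worst Case Redundancy of Context Dependence Grammar Transforms with Variable Phrase Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** The CDMPM code has worst case redundancy $O(1/\log n)$ against the $k$-refinement context empirical entropy. We study how far this order can be lowered by one-level grammar transforms, which cut the data at arbitrary positions and encode each phrase in the context of the preceding phrase with a two-part arithmetic encoder. For a fixed alphabet of at least four letters and fixed $k\ge5$, the least worst case redundancy of these codes is $(\log n)^{-(k+1)/(k-1)}$, up to powers of $\log\log n$. The upper bound holds on every finite alphabet, for one transform that does not depend on $k$. The lower bound holds for every $k\ge2$ on at least four letters. In the same range, cuts that do not depend on the data cannot improve the order $1/\log n$.

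**Key words** grammar-based code, context dependence grammar, worst case redundancy, lower bound

A grammar-based code describes a sequence by phrases and then entropy codes the phrases [4]. In the usual comparison with a $k$-state source, the state is forgotten at every phrase boundary, at a cost of up to $\log k$ bits. There are about $n/\log n$ phrases, so the resulting redundancy bound has order at least $1/\log n$.

The bound $O(1/\log n)$ was obtained in paper [2] for the MPM code and in paper [3] for its version with side information. In paper [5], Yang and He introduced context-dependent grammars. In paper [1], Kim and Kim added contexts to the blocks of the MPM transform, and again obtained $O(1/\log n)$ for the resulting CDMPM code. We read their context as the preceding block, and at the level of letters as the preceding letter. To our knowledge, no smaller worst case order has been published for such grammar-based codes. Mixture codes, which use no grammar, attain $O(\log n/n)$; see for example [9].

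In papers [6, 7], Gańczorz proved entropy lower bounds for a class of dictionary compressors and studied the choice of a parsing of small entropy. In paper [8], a memoryless model on $d$ phrases was shown to approach a Markov source with positive transition probabilities at rate $O(1/\log d)$.

Here we show that a context becomes more useful when the cuts may depend on the data. The length of a phrase can then carry an approximation of the conditional distribution of the hidden state, at almost no cost. For $k\ge5$ this gives redundancy
$$O\big((\log\log n)^3(\log n)^{-(k+1)/(k-1)}\big).$$
Our main result is that, on at least four letters, no choice of cuts gives a better exponent, even if the whole sequence is seen first.

The lower bounds concern the one-level grammars of Section 1. They do not cover codes that keep contexts at several levels, such as CDMPM itself. We make no claim about running time.

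## 1. One-level context dependence grammar transform

Let $A$ be a finite alphabet with $|A|\ge2$. Logarithms are to base 2. The alphabet and $k$ are fixed, $n$ is sufficiently large, and $c,C$ denote positive constants depending only on $|A|$ and $k$.

A *one-level transform* acts on $x^n\in A^n$ as follows.

**Step 1** By an arbitrary rule, choose a partition $y=(y_1,\dots,y_t)$ of $x^n$ into nonempty words, called phrases. Let $y_0$ be the empty word.

**Step 2** Take $y_{j-1}$ as the context of $y_j$. Form the *table* of counts
$$N(a,b)=\#\{j:(y_{j-1},y_j)=(a,b)\},$$
and put $N(a)=\sum_bN(a,b)$.

**Step 3** Form the grammar $G$ that has, in each context $a$, one variable for each word $b$ with $N(a,b)>0$. This variable produces $b$. The start rule lists the variables of $y_1,\dots,y_t$.

**Definition 1** The size and the conditional empirical entropy of $G$ are
$$|G|=\sum_{N(a,b)>0}|b|,\qquad H_G=\sum_{N(a,b)>0}N(a,b)\log\frac{N(a)}{N(a,b)}.$$

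## 2. Two-part arithmetic encoder

A *kernel* is a family $q(b|a)\ge0$, indexed by words $a$ and nonempty words $b$, with $\sum_bq(b|a)\le1$. It defines a Markov chain of phrases, which may be killed. Put $q(y)=\prod_jq(y_j|y_{j-1})$.

By Gibbs' inequality,
$$H_G\le-\log q(y),\tag{1}$$
with equality for the empirical kernel $N(a,b)/N(a)$ of the table. Also
$$\sum_y q(y)\le1\tag{2}$$
over any set of phrase sequences in which no member is a prefix of another. The phrase sequences of total length $n$ form such a set. The same inequality holds from any initial context.

The encoder sends $|G|$ in unary and then the index of the table. It then encodes $y$ arithmetically with the empirical kernel.

**Lemma 1** Let $n\ge8|A|$. There are at most $4^{-m}n^{3m}$ tables with $|G|=m$, and the codeword length is at most
$$B(G):=H_G+4|G|\log n .$$

**Proof** List the distinct pairs $(a,b)$ in order of first appearance. There are at most $m$ pairs, and at most $(2|A|)^m$ choices for the list of words $b$. Each $a$ is empty or is an earlier $b$, and each count is at most $n$. So there are at most $(2|A|n^2)^m\le4^{-m}n^{3m}$ tables. The three parts of the codeword take at most $m$, $3m\log n-2m+1$ and $H_G+2$ bits. □

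We use $B(G)$ as the code length. Theorem 2 includes a bound on $H_G$ alone, so the obstruction is not caused by this particular charge for the table.

## 3. Empirical entropy of a grammar with data dependent cuts

Let $|Z|=k$. A *$k$-state source* is given by transition probabilities $P(x_i,z_i|x_{i-1},z_{i-1})$, where $x_0$ is a fixed letter, denoted $0$. As in [1], the $k$-refinement context empirical entropy is
$$H_k(x^n)=-\frac1n\log\max_P\max_{z_0}\sum_{z_1,\dots,z_n}\prod_{i=1}^nP(x_i,z_i|x_{i-1},z_{i-1}).$$
It is nonincreasing in $k$.

Given a distribution $\alpha$ on $Z$ and the preceding letter, the source assigns a probability to each word. To *update* $\alpha$ through the word is to replace it by the conditional distribution of the state after that word. If the word has probability zero, we use the uniform distribution $\pi$ instead.

We first round $\alpha$ almost without bias, in the spirit of resampling in particle filters.

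**Lemma 2** Let $k\ge 2$ and $0<\delta\le1/(2k)$. There are a set $\Gamma$ of at most $(C\delta^{-1}\log(1/\delta))^{k-1}$ positive distributions on $Z$, and a rounding $\alpha\mapsto\tilde\alpha\in\Gamma$ driven by a random seed, such that
$$E\log\frac{\langle\alpha,\beta\rangle}{\langle\tilde\alpha,\beta\rangle}\le C\delta^2$$
for every nonnegative vector $\beta$ with $\langle\alpha,\beta\rangle>0$.

**Proof** Put $\alpha^\circ=(1-\delta^2)\alpha+\delta^2\pi$, and select a largest coordinate. Round every other coordinate, without bias, to one of its neighbours in the grid $(\delta^2/k)(1+\delta)^j$, $j\ge0$. Adjust the selected coordinate so that the sum is 1. This gives the bound on $|\Gamma|$.

We have $E\tilde\alpha=\alpha^\circ$. The selected coordinate is at least $1/k$ and moves by at most $\delta$. Hence $|\tilde\alpha_z-\alpha^\circ_z|\le k\delta\alpha^\circ_z$ for all $z$.

Thus $\langle\tilde\alpha,\beta\rangle=(1+\xi)\langle\alpha^\circ,\beta\rangle$ with $E\xi=0$ and $|\xi|\le k\delta\le1/2$. The claim follows from $\ln(1+\xi)\ge\xi-\xi^2$ and $\alpha^\circ\ge(1-\delta^2)\alpha$. □

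Freedom in a parsing has been used before to carry extra bits, for error correction [10]. We use it to carry $\tilde\alpha$.

**Lemma 3** Let $k\ge5$. Every $x^n$ has a partition with $|G|\le n^{4/5}$ and
$$H_G\le nH_k(x^n)+\frac{Cn(\log\log n)^3}{(\log n)^{(k+1)/(k-1)}} .$$

**Proof** Fix $P$ attaining $H_k(x^n)$. Put
$$L=\lfloor\tfrac18\log_{|A|}n\rfloor,\qquad\delta=C_1L^{-1/(k-1)}\log L,\qquad W=\lceil\delta^{-2}\rceil .$$
For a large constant $C_1$ we have $|\Gamma|\le L$, so the elements of $\Gamma$ can be given distinct indices modulo $L$. Since $k\ge5$, we have $W^2\le L$.

Consider the words of length at least $L$ that have no period at most $L/2$. Call such a word a *head* if none of its proper prefixes is such a word. Heads form a prefix-free set. Two occurrences of one head start more than $L/2$ positions apart. So a given head starts at no more than two of any $L$ consecutive positions.

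Give each head of length at most $WL$ a rounding seed and a uniform key modulo $L$, all independent.

*The partition.* Cut $x^n$ into segments of length $WL$, the last possibly shorter. In each segment start with $\alpha=\pi$ and repeat the following steps. They produce *free* phrases and *coded* phrases. Before and after every free phrase, reset $\alpha$ to $\pi$.

**Step 1** Look for a head $h$ that starts at the current position and is followed by at least $L$ letters of the segment. If there is none, take the rest of the segment as a free phrase and stop.

**Step 2** If $h$ was already met by this procedure in this segment, draw a fresh uniform $\tau\in\{0,\dots,L-1\}$. Take $h$ and the next $\tau$ letters as a free phrase.

**Step 3** Otherwise update $\alpha$ through $h$, and round it to $\tilde\alpha$ with the seed of $h$. Put
$$\tau=(\operatorname{index}(\tilde\alpha)+\operatorname{key}(h))\bmod L .$$
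Take $h$ and the next $\tau$ letters as a coded phrase. The new $\alpha$ is $\tilde\alpha$ updated through these $\tau$ letters.

Every phrase consists of a possibly empty word of length at most $WL$ with a period at most $L/2$, followed by at most $2L$ letters. There are fewer than $|A|^{3L}$ such words. Hence $|G|\le|A|^{6L}WL\le n^{4/5}$.

*The kernel.* Fix the seeds and keys. Given a preceding letter and a distribution $\alpha$, generate a word as follows. Run the source until a head of length at most $WL$ is complete. Compute $\tilde\alpha$ and $\tau$ as in Step 3. Then run the source for $\tau$ further letters from $\tilde\alpha$. This defines a sub-probability distribution $K_\alpha$ on words. No probability is spent on the length $\tau$.

A coded phrase $a$ determines its head and $\tau$, and hence $\tilde\alpha$. It therefore determines the distribution $\alpha(a)$ held at its end. Put $\alpha(a)=\pi$ when this decoding is undefined.

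Take the last letter of $a$ as the preceding letter, or $0$ if $a$ is empty. Define
$$q(b|a)=\Big(1-\frac1W\Big)K_{\alpha(a)}(b)+\frac{K_\pi(b)}{2W}+\frac{P_\pi(b)\,\mathbf 1\{|b|\le WL\}}{2W\cdot WL},$$
where $P_\pi(b)$ is the source probability of $b$ from $\pi$. This is a kernel. We use the first term for a coded phrase that follows a coded phrase, the second for the other coded phrases, and the third for free phrases.

*The cost of one segment.* A segment has at most $W$ phrases. Let $F$ be the number of free ones.

In both Step 2 and Step 3, $\tau$ is uniform given the earlier history within the segment. So the next head equals an earlier one with probability at most $2W/L$. Therefore
$$EF\le1+2W^2/L\le3 .$$

Let $\Pi$ be the product, over the letters of the segment, of their source probabilities under the current $\alpha$. The segment contributes at most $-\log\Pi+CF\log L$ to $-\log q(y)$.

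Let $\beta_t(z)$ be the probability of the part of the segment after its $t$-th letter, given state $z$ and the actual preceding letter. The product of the probabilities so far, multiplied by $\langle\alpha,\beta_t\rangle$, is unchanged by an update. Hence
$$-\log\Pi=-\log\langle\pi,\beta_0\rangle+\sum\log\frac{\langle\alpha_{\rm old},\beta_t\rangle}{\langle\alpha_{\rm new},\beta_t\rangle},$$
where the sum is over resets and roundings. All these inner products are positive, because $x^n$ has positive probability and every $\alpha_{\rm new}$ is positive.

Each of the at most $2F$ resets contributes at most $\log k$. Each rounding uses a seed that is independent of the earlier history within the segment. By Lemma 2, the roundings contribute at most $CW\delta^2\le C'$ in expectation.

Finally,
$$2^{-nH_k(x^n)}\le\prod_{\rm segments}k\langle\pi,\beta_0\rangle .$$
Summing over the segments gives
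$$E[-\log q(y)]\le nH_k(x^n)+C\lceil n/(WL)\rceil\log L .$$
Some outcome of the random choices satisfies this bound, and (1) completes the proof. □

## 4. Lower bound on the empirical entropy of all partitions

From now on $L=6\lceil\log n\rceil$. A partition is *short* if all its phrases have length at most $L$.

Let $\mu$ be the law of an infinite sequence $X$ from a $k$-state source, with any initial state distribution. Then $-\log\mu(x^n)\ge nH_k(x^n)$. For a kernel $q$ and a partition $y$ of $x^n$, define the *loss*
$$f(y)=\log\frac{\mu(x^n)}{q(y)}=\sum_j\log\frac{\mu(y_j|y_1\cdots y_{j-1})}{q(y_j|y_{j-1})}.$$
The next lemma reduces the problem to one fixed kernel.

**Lemma 4** Suppose that every conditional letter probability of $\mu$ is at most $1/2$. Let $J\ge\sqrt n$, and let $D$ be an event with $\mu(D)\ge3/4$. Suppose that for every kernel $q$,
$$\mu\{D\text{ holds and }f(y)\le J/2\text{ for some short partition }y\text{ of }X^n\}\le2^{-J/3}.\tag{3}$$
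Then there is an $x^n$ all of whose partitions satisfy
$$B(G)\ge nH_k(x^n)+J/12 .$$
Those with $12|G|\log n\le J$ also satisfy $H_G\ge nH_k(x^n)+J/2$.

If (3) is known only for each short partition with prescribed cut positions, the conclusion holds for any one partition with prescribed cut positions.

**Proof** We exclude three events.

First, some word of length $L/2$ occurs twice in $X^n$. This has probability at most $n^22^{-L/2}\le1/n$.

Second, the event in (3) occurs for the empirical kernel of some table of size $m$ with $12m\log n\le J$. By Lemma 1 there are at most $2^{J/4}$ such tables. So this has probability at most $2^{-J/12}$.

Third, for the empirical kernel of some table, of any size $m$, some partition has $f(y)\le-3m\log n$. By (2) this has probability at most $n^{-3m}$ for each table. By Lemma 1 the total is at most $\sum_{m\ge1}4^{-m}=1/3$.

Choose an outcome in $D$ outside these events, with $\mu(x^n)>0$. Given a partition, split each phrase longer than $L$ into pieces of lengths between $L/2$ and $L$, by a rule that depends only on its length. The phrase and each of its pieces occur only once in $x^n$. So neither $H_G$ nor $m=|G|$ changes.

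For the empirical kernel of the resulting short partition, $f=H_G+\log\mu(x^n)$. If $12m\log n\le J$, then $f>J/2$. Otherwise
$$B(G)+\log\mu(x^n)=f+4m\log n>m\log n>J/12 .\qquad\square$$

**The source.** Let $A\supseteq\{0,1,2,3\}$ and $k\ge2$. Put
$$\ell=\lceil2\log L\rceil,\qquad T=L\ell^2,\qquad\delta=T^{-1/(k-1)},\qquad\eta=\ell^{-7}.$$
Let $Z=\mathbb Z/k\mathbb Z$, with a uniform initial state. Put $p_0=2/T$ and $p_z=1/T$ for $z\ne0$.

- After a letter in $\{0,1\}$, emit each of $0,1$ with probability $\frac12-\frac1T$, and each of $2,3$ with probability $\frac1T$. The state is unchanged.
- After a letter in $\{2,3\}$, in state $z$, emit each of $2,3$ with probability $\frac12-p_z$ and keep the state. With probability $p_z$, emit $1$ and move to $z+1$. With probability $p_z$, emit $0$ and move to a uniform state.

Other letters are never emitted, and we ignore them below.

The output splits into *rounds*. A round has a *quiet part* of $s\ge0$ letters from $\{0,1\}$, then $1+g$ letters from $\{2,3\}$ with $g\ge0$, and then a closing letter from $\{0,1\}$. An *episode* is a sequence of rounds up to the first closing letter $0$. Episodes are independent and identically distributed, with mean length at most $CT$.

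Call an episode *regular* if it has exactly $2k$ rounds and $T\le g_i<2T$ in each. Its *gap* is the quiet part of round $k+1$. With $\rho=(1-4/T)/(1-2/T)$, put
$$u=(2\rho^{g_1},\dots,2\rho^{g_k}),\qquad v=(2\rho^{g_{k+1}},\dots,2\rho^{g_{2k}}).$$
These vectors lie in a set $\Lambda\subset[c,2]^k$ of $T^k$ points, at mutual distance at least $c/T$.

A given round has probability $T^{-2}(\frac12-\frac1T)^{s+g}$, multiplied by $2\rho^g$ if the state is $0$. In a regular episode the state is $0$ in rounds $i$ and $k+i$, for one uniform $i\le k$. So a regular episode $e$ has probability
$$\mu(e)=\frac{\langle u,v\rangle}{k}\prod_{i=1}^{2k}T^{-2}\Big(\frac12-\frac1T\Big)^{s_i+g_i}.\tag{4}$$

Summing (4) over the letters and the $s_i$ shows that each value of $(u,v)$ has probability of order $T^{-2k}$. Hence an episode is regular with probability at least $c$. Conditionally on regularity, (4) gives two facts.

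(a) Every value of $(u,v)$ has probability at most $CT^{-2k}$.

(b) The gap is independent of $(u,v)$. Its length is at least $t$ with probability $(1-2/T)^t$. Given its length, its letters are independent fair bits.

A cut in the gap separates $u$ from $v$. We show that $\langle u,v\rangle$ can nearly factor across such a cut only on a small set.

**Lemma 5** Let $\xi,\zeta$ be independent discrete random variables, with $u(\xi),v(\zeta)\in\Lambda$. Let $F_1,F_2$ be real functions, $I$ an interval of length $\delta$, and $\varepsilon>0$. Suppose that
$$\Pr\{F_1(\xi)+F_2(\zeta)+\log\langle u,v\rangle\notin I\}\le\varepsilon .$$
Then there is $S\subseteq\Lambda^2$ with $|S|\le CT^{2k-1}$ and $\Pr\{(u,v)\notin S\}\le(k+3)\sqrt\varepsilon$.

**Proof** We may assume $(k+3)\sqrt\varepsilon<1$. Write $I=[t,t+\delta]$, $\varphi=2^{t-F_1(\xi)}$ and $\psi=2^{-F_2(\zeta)}$. Put $\hat u=(u,\varphi)$ and $\hat v=(v,-\psi)$. Since $\langle u,v\rangle\le4k$, the inequality
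$$|\langle\hat u,\hat v\rangle|=|\langle u,v\rangle-\varphi\psi|\le4k\delta\tag{5}$$
fails with probability at most $\varepsilon$.

By Markov's inequality there is a finite set $\mathcal Z$ of values of $\zeta$, of probability at least $1-2\sqrt\varepsilon$, for each of which (5) fails with probability at most $\sqrt\varepsilon$.

We use Auerbach's maximal volume argument. Among the vectors $\hat v(\zeta)$, $\zeta\in\mathcal Z$, choose a basis of their span of maximal volume. By Cramer's rule, each of these vectors has coefficients in $[-1,1]$ in this basis.

Let $\mathcal X$ be the set of values of $\xi$ that satisfy (5) with every basis vector. It has probability at least $1-(k+1)\sqrt\varepsilon$. On $\mathcal X\times\mathcal Z$ we have
$$|\langle u,v\rangle-\varphi\psi|\le4k(k+1)\delta .$$
Take $S=U\times V$, where $U=u(\mathcal X)$ and $V=v(\mathcal Z)$. It remains to bound $|S|$.

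Let $D_U$ be the largest absolute determinant of $k$ vectors from $U$, repetitions allowed, and define $D_V$ likewise. For maximizing vectors, the matrix $(\langle u^i,v^j\rangle)$ has bounded entries and is within $C\delta$ of a matrix of rank one. So all its singular values but the first are at most $C\delta$. Thus
$$D_UD_V\le C\delta^{k-1}=C/T .$$

By Cramer's rule again, $U$ lies in a possibly degenerate parallelepiped of bounded diameter and volume $2^kD_U$. The $c/T$-neighbourhood of this parallelepiped has volume at most $C(D_U+1/T)$. The points of $U$ are $c/T$-separated, so $|U|\le CT^k(D_U+1/T)$. The same holds for $V$. Since $D_U$ and $D_V$ are bounded, $|S|\le CT^{2k-1}$. □

Cut $X$ after every $\ell^2$-th regular episode. The pieces, called *blocks*, are independent and identically distributed. Each regular episode is longer than $L$.

In a short partition, the phrase containing the last letter of a block is a *boundary phrase*. We regard that letter as marked in the phrase. The initial boundary phrase is empty. The *path* of a block is the sequence $\omega$ of phrases after the preceding boundary phrase $b$, up to and including its own boundary phrase $b'$.

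The source starts afresh after a mark. So the set $\Omega(b,b')$ of possible paths depends only on $(b,b')$. The loss $f(\omega)$ of the phrases of a path depends only on $b$ and $\omega$.

Fix a kernel $q$. Paths of weight zero have infinite loss, and we discard them. Let $Q_{b,b'}$ be the distribution on $\Omega(b,b')$ proportional to the weight $q(\omega|b)$. Call $(b,b')$ *spread* if
$$Q_{b,b'}\{f(\omega)\in I\}\le1-\eta$$
for every interval $I$ of length $\delta$.

**Lemma 6** For the pairs $(b,b')$ that are not spread, there are sets $\mathcal E(b,b')$ of $Q_{b,b'}$-probability at most $1/16$ with the following property. For any given block of $X$, with probability at least $1-L^42^{2-\ell^2}$, every path of that block either has a spread boundary pair or lies in $\mathcal E(b,b')$.

**Proof** Fix a pair that is not spread, and an interval $I$ of length $\delta$ with $Q_{b,b'}\{f\notin I\}<\eta$.

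Let $2\le i<\ell^2$ and $1\le h\le\ell$, and let $a$ be a nonempty binary word of length at most $L$. Let $\Omega_{i,h,a}$ be the set of paths in which the $h$-th phrase starting in the gap of the $i$-th regular episode lies inside that gap and equals $a$.

Write such a path as $\xi\zeta$, where $\xi$ ends with this phrase. Regularity puts no condition on the length of the gap. Hence any left part and any right part combine to a member of $\Omega_{i,h,a}$. The weight factors as $q(\xi|b)q(\zeta|a)$. So $\xi$ and $\zeta$ are independent under $Q_{b,b'}$ conditioned on $\Omega_{i,h,a}$. By (4),
$$f(\xi\zeta)=F_1(\xi)+F_2(\zeta)+\log\langle u(\xi),v(\zeta)\rangle$$
for some functions $F_1,F_2$, where $u,v$ belong to the $i$-th regular episode.

Apply Lemma 5 with $\varepsilon_a=\eta+Q_{b,b'}\{f\notin I\mid\Omega_{i,h,a}\}$, and call the resulting set $S_{i,h,a}$. Take it empty if $\Omega_{i,h,a}$ is empty. Let $\mathcal E(b,b')$ consist of the paths that lie in some $\Omega_{i,h,a}$ and have $(u,v)\notin S_{i,h,a}$.

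For fixed $i,h$ the sets $\Omega_{i,h,a}$ are disjoint, so $\sum_aQ_{b,b'}(\Omega_{i,h,a})\varepsilon_a\le2\eta$. By the Cauchy–Schwarz inequality,
$$Q_{b,b'}(\mathcal E(b,b'))\le\ell^3(k+3)\sqrt{2\eta}\le1/16 .$$

Call a regular episode *$i$-passable* if one of the following holds:

- Its gap is shorter than $(\ell+1)L$.
- There are words $a_1,\dots,a_\ell$ with $(u,v)\in S_{i,h,a_h}$ for all $h$, such that $a_1\cdots a_\ell$ occurs in the gap, starting at one of its first $L$ positions.

If the $i$-th regular episode of a block is not $i$-passable, every path of that block with boundary pair $(b,b')$ lies in $\mathcal E(b,b')$. To see this, consider the first $\ell$ phrases that start in the gap.

For a random regular episode put
$$\kappa_h=\sum_a2^{-|a|}\,\mathbf 1\{(u,v)\in S_{i,h,a}\}.$$
Since $\sum_a2^{-|a|}=L$, fact (a) gives $E\kappa_h\le CL/T=C/\ell^2$. So some $\kappa_h$ exceeds $1/2$ with probability at most $C/\ell$. By (b), the gap is shorter than $(\ell+1)L$ with probability at most $C/\ell$.

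Outside these two events, condition on $(u,v)$ and on the length of the gap. By (b), the expected number of occurrences of the second kind is at most
$$L\prod_h\kappa_h\le L2^{-\ell}\le1/L .$$
Hence a regular episode is $i$-passable with probability at most $1/2$.

Finally, condition on which episodes of $X$ are regular. Condition also on all episodes except the regular ones numbered $2,\dots,\ell^2-1$ in the given block. These remain independent random regular episodes. The conditioning determines a list of at most $L^4$ possible boundary pairs, because the first and last regular episodes are longer than $L$. For each pair that is not spread, all $\ell^2-2$ episodes are passable with probability at most $2^{2-\ell^2}$. A union bound completes the proof. □

We now use the Kolmogorov–Rogozin inequality [11], in the following form. Let $Y_1,\dots,Y_w$ be independent, and suppose that each lies in any interval of length $\delta$ with probability at most $1-\eta$. Then their sum lies in any interval of length $\lambda\ge\delta$ with probability at most
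$$\frac{C_0\lambda}{\delta\sqrt{w\eta}},\tag{6}$$
where $C_0$ is an absolute constant.

**Lemma 7** The source above satisfies the hypotheses of Lemma 4 with
$$J\ge\frac{cn}{(\log n)^{(k+1)/(k-1)}(\log\log n)^{18}} .$$

**Proof** All conditional letter probabilities are at most $1/2$. Group the blocks into *windows* of $w=\lceil\ell^{10}\delta^{-2}\rceil$ blocks. By Wald's identity, the mean window length is at most $C_2w\ell^2T$ for a constant $C_2$. Put
$$J=\lfloor n/(4C_2w\ell^2T)\rfloor .$$
This has the stated size, since
$$w\ell^2T\le2L^{1+2/(k-1)}\ell^{14+4/(k-1)}.$$
Let $D$ be the event that the first $J$ windows end within $n$ letters. By Markov's inequality, $\mu(D)\ge3/4$.

Fix $q$. On $D$, the loss of a short partition is $f=f_1+\dots+f_J+f_*$. Here $f_j$ is the loss of the paths in window $j$, and $f_*$ is the loss of the remaining phrases. Call a window of the partition *special* if $|f_j|\le16\ell$ and each of its paths has a spread boundary pair or lies in $\mathcal E(b,b')$.

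*Special windows are unlikely under the chain.* Generate phrases by $q$, and kill the chain at a phrase longer than $L$. Condition on the history up to a window, on the completion of that window, and on its boundary phrases. Its paths are then independent, with laws $Q_{b,b'}$.

If some pair is not spread, the window is special with probability at most $1/16$, by Lemma 6. If all pairs are spread, (6) bounds this probability by
$$\frac{32C_0\ell}{\delta\sqrt{w\eta}}\le32C_0\ell^{-1/2}\le\frac1{16}.$$
So the chain produces at least $J/2$ special windows among the first $J$ with probability at most
$$2^J16^{-J/2}=2^{-J}.\tag{7}$$

*A small loss forces many special windows.* Call window $j$ of $X$ *bad* if the property in Lemma 6 fails for one of its blocks. This has probability at most $wL^42^{2-\ell^2}=o(1)$.

Let $M_j$ be the sum of $2^{-f_j}$ over all choices of the preceding boundary phrase and of the paths of window $j$ of $X$. That boundary phrase has at most $L^2$ placements. For each placement, condition on $X$ up to the end of the phrase. The expected sum is then a sum of $q$-weights over a prefix-free set. By (2), $EM_j\le L^2$.

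Both $M_j$ and the badness of window $j$ depend only on windows $j-1,j,j+1$. For nonnegative variables $Y_j$ with this property, Hölder's inequality over the three residue classes gives
$$E\prod_jY_j^{1/3}\le\prod_j(EY_j)^{1/3}.$$
Apply this first to $Y_j=1+M_j$. Apply it again with $Y_j=2^{24}$ on bad windows and $Y_j=1$ otherwise. Markov's inequality then shows that each of the following fails with probability at most $2^{-J}$:

(i) $\sum_{j\le J}\log(1+M_j)\le3J\log L$.

(ii) At most $J/4$ of the first $J$ windows are bad.

There are at most $nL$ placements of the phrase that precedes a final run of phrases. By (2), the following fails with probability at most $nL2^{-J}$:

(iii) In every short partition of $X^n$, every final run of phrases that follows a phrase has loss at least $-J$.

Suppose that $D$ and (i)–(iii) hold, and that a short partition has $f\le J/2$. By (iii), $\sum_jf_j\le3J/2$. Since $f_j\ge-\log(1+M_j)$, (i) gives
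$$\sum_j|f_j|\le3J/2+6J\log L\le4J\ell .$$
So at most $J/4$ windows have $|f_j|>16\ell$. By (ii), at least $J/2$ windows are special.

For each $x^n$ arising in this way, choose one such partition $y$. It satisfies $\mu(x^n)\le2^{J/2}q(y)$. The chosen partitions are disjoint events of the chain, all counted in (7). So these sequences have total $\mu$-probability at most $2^{-J/2}$.

The left side of (3) is therefore at most $2^{-J/2}+(2+nL)2^{-J}\le2^{-J/3}$. □

## 5. Redundancy of one-level codes

**Definition 2** The worst case redundancy of a one-level transform $x^n\mapsto G$ is
$$R_{n,k}=\max_{x^n\in A^n}\Big[\frac1nB(G)-H_k(x^n)\Big].$$
The *minimal transform* chooses a partition with the least $B(G)$. It does not depend on $k$. Its redundancy $R^*_{n,k}$ is the least among all one-level transforms.

We first consider cuts that are fixed in advance, as the block boundaries of MPM and CDMPM are.

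**Theorem 1** Let $|A|\ge4$ and $k\ge2$. Every one-level transform whose cut positions depend only on $n$ has $R_{n,k}\ge c/\log n$ for all large $n$.

**Proof** Use a source with two states, named $2$ and $3$, and a fixed initial state. In state $z$ it emits each of $0,1$ with probability $(1-1/L)/2$ and stays. With probability $1/L$ it emits $z$ and changes state. Let $\mu_2,\mu_3$ be the two letter distributions. Their squared Hellinger distance $1-\sum_x\sqrt{\mu_2(x)\mu_3(x)}$ equals $1/L$.

Fix short cut positions and a kernel $q$. For each phrase position, restrict $q(\cdot|a)$ to words of the required length and add mass to make it a probability distribution. This gives a distribution $\nu$ on $A^n$ with $\nu(x^n)\ge q(y)$. Its conditional distribution at time $t$ depends only on $t$ and the preceding $2L$ letters.

By the triangle inequality, this conditional distribution has squared Hellinger distance at least $1/(4L)$ from $\mu_z$ for some $z$. Choose such a $z$ as a function of $t$ and those letters. Let $N$ be the number of times at which the actual state is the chosen one. Successive conditioning gives
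$$E\Big[\sqrt{\nu(X^n)/\mu(X^n)}\;e^{N/(4L)}\Big]\le1 .\tag{8}$$

For $t>3L$, condition on the first $t-3L-1$ letters. After $L$ more letters, each state has probability at least $(1-(1-2/L)^L)/2\ge2/5$. The next $2L$ letters all lie in $\{0,1\}$ with probability at least $1/8$. This event and the values of these letters on it are independent of that state. So time $t$ is counted in $N$ with conditional probability at least $1/20$.

Azuma's inequality in each residue class modulo $3L$ gives $\mu\{N<n/50\}\le3Le^{-cn/L}$. Together with (8),
$$\mu\{f\le J/2\}\le3Le^{-cn/L}+2^{J/4}e^{-n/(200L)} .$$
For $J=c'n/L$ with a small constant $c'$, this is at most $2^{-J/3}$. Apply the last sentence of Lemma 4, with $D$ the whole space. □

**Theorem 2** Let $A$ and $k$ be fixed, and let $n$ be large.

(A) If $k\ge5$, then
$$R^*_{n,k}\le\frac{C(\log\log n)^3}{(\log n)^{(k+1)/(k-1)}} .$$

(B) If $|A|\ge4$ and $k\ge2$, then
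$$R^*_{n,k}\ge\frac{c}{(\log n)^{(k+1)/(k-1)}(\log\log n)^{18}} .$$
Moreover, there is an $x^n$ for which $H_G/n-H_k(x^n)$ obeys the same lower bound for every partition with $|G|\le n/(\log n)^5$.

In particular, for $|A|\ge4$ and $k\ge5$,
$$R^*_{n,k}=(\log n)^{-\frac{k+1}{k-1}+o(1)} .$$

**Proof** For the partition of Lemma 3, the term $4|G|\log n\le4n^{4/5}\log n$ is negligible. This proves (A).

Lemmas 4 and 7 give $R^*_{n,k}\ge J/(12n)$. If $|G|\le n/(\log n)^5$, then $12|G|\log n\le J$, so Lemma 4 also gives the bound on $H_G$. This proves (B). □

For $k\le4$ we have $H_k\ge H_5$, so (A) gives $R^*_{n,k}\le C(\log\log n)^3(\log n)^{-3/2}$. The minimal transform therefore has redundancy $o(1/\log n)$ for every fixed $k$ and every finite alphabet. By (B), on at least four letters no one-level transform attains $O((\log n)^{-1-\varepsilon})$ for all $k$ with a single $\varepsilon>0$. We have not determined the exponent for $2\le k\le4$, or for alphabets of two or three letters.
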